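# Asymptotic slowing down of local scale-free classifiers and interpolating spline networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Let patterns be drawn from a convex body in $\mathbf R^n$, $n\ge2$, according to $C^3$ class densities with a positive sum, with only one class present near the boundary. We show that every classifier that is local, and that commutes with similarities of the feature space and with renaming of the classes, satisfies

$$P_M(\text{error})=P_\infty(\text{error})+\frac{a}{M^{2/n}}+o(M^{-2/n})$$

when trained on $M$ random patterns. We then prove that polyharmonic spline networks that fit their labels exactly are classifiers of this kind. For odd $n$ they include infinitely wide networks with one fixed random layer of threshold or rectified linear units, least-norm output weights, and an unpenalized constant or affine term. No classifier in the family can remove the term $M^{-2/n}$. With sufficiently many classes, there are problems on which its coefficient is positive and at least $1-\delta$ times that of the nearest-neighbor classifier, for any prescribed $\delta>0$. For the networks, the exponent is also attained on some two-class problems by the error on one of the classes.

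## 1 INTRODUCTION

Snapp, Psaltis and Venkatesh (1991) found that the error of the nearest-neighbor classifier approaches its limit like $M^{-2/n}$. Their motivation was the generalization of neural networks, and they closed by suggesting that networks not fitted to a problem by prior knowledge should behave in much the same way. This raises two questions. Which property of the nearest-neighbor rule produces the exponent? And does a network trained on all its data at once have that property?

Later expansions concern rules that vote among neighbors (Psaltis, Snapp and Venkatesh, 1994; Snapp and Venkatesh, 1998; Samworth, 2012). They rest on explicit formulas for the positions of the neighbors, which have no counterpart for a network. For kernel machines and wide networks that interpolate noisy labels in a fixed dimension, there are inconsistency theorems (Rakhlin and Zhai, 2019; Haas et al., 2023), spectral predictions of the limiting squared error (Mallinar et al., 2022), and exact calculations on a grid (Beaglehole, Belkin and Pandit, 2023). We know of no earlier determination of the rate at which the classification error of such a network converges, for random patterns in two or more dimensions.

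Here we show that the exponent follows from symmetry and locality alone, and we prove locality for interpolating spline networks. The main difficulty is that a decision is a discontinuous function of the network's outputs. Even an exponentially weak influence of distant patterns matters wherever two outputs nearly tie. We show that near ties occupy a negligible volume, however the sample is labeled in the region where the classes overlap.

## 2 THE CLASSIFICATION PROBLEM

Number the classes $1,\dots,L$. Let $p_i(x)$ be the prior probability of class $i$ times its class-conditional density. Write $p=\sum_ip_i$ for the total density and $\eta=(p_1,\dots,p_L)/p$ for the vector of posterior probabilities. We call a problem *admissible* if:

- the $p_i$ vanish outside a compact convex set $\mathcal S\subset\mathbf R^n$ with nonempty interior, and are $C^3$ on $\mathcal S$;
- $p>0$ on $\mathcal S$;
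- only class 1 occurs outside some compact subset $\mathcal K$ of the interior of $\mathcal S$.

The last condition suppresses boundary effects, as in Psaltis, Snapp and Venkatesh (1994).

Throughout, $n\ge2$. We write $B(x,r)$ for a closed Euclidean ball and $B_R=B(0,R)$. The letters $C,c$ denote positive constants that may change from line to line.

### 2.1 LOCAL SCALE-FREE CLASSIFIERS

A *sample* $\mathcal X$ is a finite set of points labeled by positive integers. A *classifier* assigns to a point $x$ and a sample $\mathcal X$, measurably, a probability vector $g(x;\mathcal X)$ supported on the labels that occur in $\mathcal X$. The decision is drawn from this vector, which allows ties to be broken at random. We set $g=0$ for the empty sample. If $\mathcal X_M$ consists of $M$ independent labeled patterns, the error on class $i$ and the total error are

$$P_M^{(i)}=\int p_i(x)\,\bigl(1-\mathbf E\,g_i(x;\mathcal X_M)\bigr)\,dx,\qquad P_M(\text{error})=\sum_iP_M^{(i)}.$$

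The classifier is *scale-free* if $g(Tx;T\mathcal X)=g(x;\mathcal X)$ for every translation, orthogonal map and dilation $T$, and if renaming the labels permutes the components of $g$ accordingly.

Call $\mathcal X\subset\mathcal S$ *$(h,b)$-regular* if every point of $\mathcal S$ is within $h$ of $\mathcal X$, distinct points of $\mathcal X$ are at least $h^b$ apart, and no ball of radius $h$ contains more than $\log^3(1/h)$ of them.

Random samples are regular. Draw $M$ points, or a Poisson number with mean $M$, from a density bounded above and away from zero on $\mathcal S$, and let

$$h=(M^{-1}\log^2M)^{1/n}.\tag{1}$$

By a covering argument and Chernoff's bound, the first and third conditions fail with probability $O(e^{-c\log^2M})$. The second fails with probability $O(M^2h^{bn})$. Hence for each $j$ there is a $b$ for which the sample is regular with probability $1-O(M^{-j})$.

**Definition.** A classifier is *local* if the following holds for all $\mathcal S,\mathcal K$ as above, all $0<\theta<1/2$ and all $b,j\ge1$, once $h$ is small enough. For every $(h,b)$-regular sample whose points outside $\mathcal K$ share one label, and every $r\in[h^{1-\theta},h^{1/2}]$,

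$$\operatorname{vol}\{x\in\mathcal S:\ g(x;\mathcal X)\ne g(x;\mathcal X\cap B(x,r))\}\le h^j.\tag{2}$$

For example, the $k$-nearest-neighbor rule with fixed $k$ is local, because the $k$ neighbors lie within $Ch$ of $x$.

## 3 THE INTERPOLATING NETWORK

Choose $\gamma>0$ so that $m=\gamma+n/2$ is an integer, and let

$$\phi(x)=|x|^{2\gamma}\quad(n\text{ odd}),\qquad\phi(x)=|x|^{2\gamma}\log|x|\quad(n\text{ even}).$$

A *spline* with centers $x_j$ is a function

$$u(x)=\sum_j\alpha_j\phi(x-x_j)+P(x),\tag{3}$$

where $P$ is a polynomial of degree at most $\lfloor\gamma\rfloor$, and $\sum_j\alpha_jQ(x_j)=0$ for all polynomials $Q$ of degree at most $\lfloor\gamma\rfloor$. If no nonzero such $Q$ vanishes at all the centers, exactly one spline takes prescribed values there, and this interpolation commutes with similarities (Duchon, 1977; Wendland, 2005).

The *spline network*, a radial basis function network of the type studied by Poggio and Girosi (1990), classifies as follows:

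- *Fit*, for each label $i$ in $\mathcal X$, the spline $f_i$ that equals 1 at the points labeled $i$ and 0 at the other points;
- *Assign* $x$ to the class with the largest $f_i(x)$, breaking ties uniformly at random.

For degenerate samples, on which the fit is not determined, we use the nearest-neighbor rule. The network is scale-free. Since constants are splines, $\sum_if_i=1$.

For odd $n$ this family contains wide feedforward networks, through a known correspondence (see Bach, 2023). Take hidden units $\sigma(w\cdot x-\tau)$, with $w$ uniform on the unit sphere and $\tau$ uniform on $[-A,A]$, where $\mathcal S\subset B_A$. Fit the labels exactly with output weights of least Euclidean norm. Allow an unpenalized constant term when $\sigma$ is the unit step, and an unpenalized affine term when $\sigma(s)=s_+$.

By the law of large numbers, as the width grows the outputs converge to the interpolants for the kernel $\mathbf E\,\sigma(w\cdot x-\tau)\sigma(w\cdot x'-\tau)$. For $s,t\in[-A,A]$,

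$$\int_{-A}^A1_{s>\tau}1_{t>\tau}\,d\tau=-\tfrac12|s-t|+\tfrac12(s+t)+A,\qquad\int_{-A}^A(s-\tau)_+(t-\tau)_+\,d\tau=\tfrac1{12}|s-t|^3+\cdots,$$

where each omitted term is affine in $s$ or in $t$. The polynomial terms are annihilated by the side conditions or absorbed into $P$. Averaging over $w$ therefore gives (3), with $\gamma=1/2$ for threshold units and $\gamma=3/2$ for rectified linear units.

### 3.1 THE ASYMPTOTIC CONVERGENCE RATE

The closest earlier result is the following (Snapp, Psaltis and Venkatesh, 1991; Psaltis, Snapp and Venkatesh, 1994; Snapp and Venkatesh, 1998). The last two papers also give higher-order terms.

**Theorem 1** *On a sufficiently smooth admissible two-class problem, the $k$-nearest-neighbor classifier with fixed $k$ satisfies $P_M(\text{error})=P_\infty(\text{error})+aM^{-2/n}+o(M^{-2/n})$ for some constant $a$.*

For a general classifier, the coefficients are determined by its response to pure noise. Let $\Pi$ be a Poisson process of unit intensity in $\mathbf R^n$, with labels drawn independently from a fixed probability vector $\eta$. Put $G^R(\Pi)=g(0;\Pi\cap B_R)$, and let $D_{y,i}F(\Pi)=F(\Pi\cup\{(y,i)\})-F(\Pi)$. Define the vectors

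$$\Psi(\eta)=\lim_{R\to\infty}\mathbf E\,G^R,\qquad U^{i}(\eta)=\lim_{R\to\infty}\frac1{2n}\int|y|^2\,\mathbf E\,D_{y,i}G^R\,dy,$$

$$V^{il}(\eta)=\lim_{R\to\infty}\frac1{2n}\iint y\cdot y'\;\mathbf E\,D_{y,i}D_{y',l}G^R\,dy\,dy'.$$

Our main results are the next three theorems.

**Theorem 2** *For every local scale-free classifier these limits exist. On every admissible problem, for each class $i$ and every $\beta<3/n$,*

$$P_M^{(i)}=\int_{\mathcal S}p_i\,(1-\Psi_i(\eta))\,dx+\frac{a_i}{M^{2/n}}+O(M^{-\beta}),$$

*where*

$$a_i=-\int_{\mathcal S}\eta_i\,W_i\;p^{1-2/n}\,dx,\qquad W=\sum_lU^l(\eta)\frac{\Delta p_l}{p}+\sum_{l,l'}V^{ll'}(\eta)\frac{\nabla p_l\cdot\nabla p_{l'}}{p^2}.$$

*In particular, $P_M(\text{error})=P_\infty(\text{error})+aM^{-2/n}+O(M^{-\beta})$ with $a=\sum_ia_i$.*

**Theorem 3** *Every spline network is local. Theorem 2 therefore applies to spline networks in every dimension $n\ge2$, and to the infinitely wide threshold and rectified linear networks above in every odd dimension $n\ge3$.*

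A network gives negative weight to some patterns, so one might hope that $a$ vanishes identically. It does not. Let $a_{\rm NN}$ denote the coefficient of the nearest-neighbor classifier on the same problem.

**Theorem 4** *(a) For every local scale-free classifier and every $0<\delta<1$ there is an $L_0$ such that, for each $L\ge L_0$, some admissible $L$-class problem has*

$$a\ge(1-\delta)\,a_{\rm NN}>0.$$

*(b) For every spline network, some admissible two-class problem has $a_2>0$.*

When $a>0$, the sample size beyond which $P_M(\text{error})-P_\infty(\text{error})$ stays below $\epsilon$ is asymptotic to $(a/\epsilon)^{n/2}$ as $\epsilon\to0$. This form of the curse of dimensionality thus affects the whole family.

## 4 PROOF OF THE EXPANSION

Comparing a sample near a point with a homogeneous Poisson process is the method of stabilization (Penrose and Yukich, 2003). To carry it to second order we use two published facts.

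The first is the perturbation formula (Molchanov and Zuyev, 2000; Last, 2014). Let $\mu$ and $\mu+q$ be finite intensity measures, with $q$ signed, and let $F$ be bounded and measurable. Then

$$\mathbf E_{\mu+q}F=\sum_{k\ge0}\frac1{k!}\int\mathbf E_\mu[D_{z_1}\cdots D_{z_k}F]\,q(dz_1)\cdots q(dz_k).\tag{4}$$

The second is Mecke's formula (Last and Penrose, 2017). For a Poisson process of intensity $\mu$ and $F\ge0$, the expected sum of $F(z_1,\dots,z_k;\Pi)$ over $k$-tuples of distinct points of $\Pi$ equals $\int\mathbf E\,F(z_1,\dots,z_k;\Pi\cup\{z_1,\dots,z_k\})\,d\mu^k$.

Vectors indexed by labels are measured in the $\ell^1$ norm.

**Lemma 1** *Let $g$ be local and scale-free, let $k\ge0$, and let $Q$ be a polynomial in $y_1,\dots,y_k$. Then*

$$\int Q(y)\,\mathbf E[D_{y_1,i_1}\cdots D_{y_k,i_k}G^R]\,dy$$

*converges as $R\to\infty$, with error $O(R^{-j})$ for every $j$, uniformly in $L$, $\eta$ and the labels $i_1,\dots,i_k$.*

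*Proof.* Let $R\le R'\le2R$. We claim that, for all $k$ and $j$,

$$\int_{(B_{2R})^k}\mathbf E\,\bigl\|(G^{R'}-G^R)(\Pi\cup\{(y_1,i_1),\dots,(y_k,i_k)\})\bigr\|\,dy=O(R^{-j}).\tag{5}$$

By Mecke's formula, the left side is the expected sum, over $k$-tuples of distinct points of $\Pi\cap B_{2R}$, of $\|G^{R'}-G^R\|$ evaluated after that tuple has been relabeled $i_1,\dots,i_k$. By stationarity we may move the origin to $x$ and average over $x\in B_R$. The result is at most $2/\operatorname{vol}B_R$ times the expected sum, over tuples in $B_{3R}$, of

$$\operatorname{vol}\{x\in B_R:\ g(x;\Pi'\cap B(x,R))\ne g(x;\Pi'\cap B(x,R'))\},\tag{6}$$

where $\Pi'$ is the relabeled process.

Restrict $\Pi'$ to $B_{R^3}$ and give label 1 to all points outside $B_{R^3/2}$. For large $R$ this does not alter (6). Now shrink by the factor $R^3$. The value of $h$ in (1) is $R^{-3}$ up to logarithms, and the two radii lie in $[h^{3/4},h^{1/2}]$.

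If the shrunken sample is regular, two applications of (2) bound (6) by any desired negative power of $R$, whatever the labels are. For large $b$, the probability that it is not regular is also below any desired negative power. The number of tuples has second moment polynomial in $R$, so Cauchy–Schwarz gives (5).

The iterated differences of $G^R$ and $G^{R'}$ vanish unless every $y_l$ lies in $B_{2R}$. Expand them into $2^k$ terms and apply (5) to each. The polynomial $Q$ and the unused variables cost only a fixed power of $R$. Summing over dyadic scales proves the lemma. ∎

*Proof of Theorem 2.* Lemma 1 gives the existence of the limits. Fix a class $i$ and a small $\theta>0$, and let $r=M^{\theta-1/n}$. Let $E_N$ be the error on class $i$ of the truncated classifier $g(x;\mathcal X_N\cap B(x,r))$, with this same $r$ for every $N\ge0$. By (1) and (2),

$$P_M^{(i)}=E_M+O(M^{-j})\quad\text{for every }j.\tag{7}$$

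We first expand $\tilde E(\nu)=\mathbf E\,E_N$, where $N$ is Poisson with mean $\nu\in[M/2,2M]$.

Suppose that $x\in\mathcal S$ is farther than $r$ from $\mathcal K$. Only class 1 occurs in $B(x,r)$, so an error requires this ball to be empty. That has probability at most $\exp(-cM^{n\theta})$. Both integrands in the theorem vanish at $x$, because $\Psi_1=1$ and $U^1=V^{11}=0$ when all labels equal 1.

Otherwise $B(x,r)\subset\mathcal S$ for large $M$. Rescale about $x$ by $\varepsilon=(\nu p(x))^{-1/n}$. The ball becomes $B_R$ with $R=r/\varepsilon\asymp M^\theta$, and class $l$ has intensity $\eta_l(x)+q_l(y)$ there, where

$$q_l(y)=\varepsilon\,\frac{\nabla p_l(x)\cdot y}{p(x)}+\varepsilon^2\,\frac{y^{\mathsf T}\nabla^2p_l(x)\,y}{2p(x)}+O(\varepsilon^3|y|^3).$$

Because $g$ is scale-free, the truncated decision is $G^R$ of the rescaled sample. Apply (4). The total variation of $q$ is $O(\varepsilon R^{n+1})$, and a $k$-fold difference of $G^R$ has norm at most $2^k$. The terms with $k\ge3$, together with all contributions of third or higher order in $\varepsilon$ to the other terms, are therefore $O(\varepsilon^3R^{3n+3})$.

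The kernels $\mathbf E\,D_{y,l}G^R$ and $\mathbf E\,D_{y,l}D_{y',l'}G^R$ are invariant under a common orthogonal map of their arguments. Hence the term of order $\varepsilon$ vanishes. In the terms of order $\varepsilon^2$, the matrices $yy^{\mathsf T}$ and $yy'^{\mathsf T}$ may be replaced by $|y|^2I/n$ and $(y\cdot y')I/n$. By Lemma 1, the expected decision vector is

$$\Psi(\eta(x))+\varepsilon^2W(x)+O(\varepsilon^3R^{3n+3}),$$

uniformly in $x$. Write $P_\infty^{(i)}$ for the leading integral in the theorem. For $\theta$ small enough, integration against $p_i$ gives

$$\tilde E(\nu)=P_\infty^{(i)}+a_i\nu^{-2/n}+O(M^{-\beta}).\tag{8}$$

It remains to fix the sample size. The third difference of the sequence $E_N$ is an expected threefold difference in three added patterns. It vanishes unless all three fall in $B(x,r)$, so it is $O(r^{3n})$ uniformly in $N$. Thus $E_N$ differs from a quadratic polynomial in $N$, equal to $E_M$ at $N=M$, by $O(r^{3n}(1+|N-M|)^3)$.

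The signed measure

$$2\,\mathrm{Poisson}(M)-\tfrac12\mathrm{Poisson}(M+\sqrt M)-\tfrac12\mathrm{Poisson}(M-\sqrt M)$$

has mass one. Its first two moments about $M$ vanish, and its third absolute moment about $M$ is $O(M^{3/2})$. Consequently

$$E_M=2\tilde E(M)-\tfrac12\tilde E(M+\sqrt M)-\tfrac12\tilde E(M-\sqrt M)+O(M^{3n\theta-3/2}).$$

The same combination of the values $\nu^{-2/n}$ equals $M^{-2/n}(1+O(1/M))$. Since $\beta<3/n\le3/2$, equations (7) and (8) complete the proof. ∎

## 5 LOCALITY OF THE NETWORK

We now prove Theorem 3. Fix $\mathcal S,\mathcal K,\theta,b$, with $\mathcal K$ nonempty, and a regular sample $\mathcal X$ as in the definition of locality. Constants, including those in $O(1)$, do not depend on $h$, the sample, or the number of labels. We take $h$ small, so that $|\mathcal X|\le h^{-n-1}$.

Multiply $\phi$ by a constant so that $(-\Delta)^m\phi=\delta_0$, and write $\langle u,v\rangle=\int_{\mathbf R^n}\nabla^mu\cdot\nabla^mv$. We use the standard variational identity for splines (Duchon, 1977; Wendland, 2005). A spline (3) has $\langle u,u\rangle<\infty$, and

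$$\langle u,v\rangle=\sum_j\alpha_jv(x_j)\tag{9}$$

whenever $v$ is a spline or a compactly supported function in the Sobolev space $H^m$.

We also need the usual inequality for functions with many zeros. There is a constant $\Lambda$ such that, if $x\in\mathcal S$, $B=B(x,\Lambda h)$, and $u\in H^m(B)$ vanishes on $\mathcal X\cap B$, then

$$h^{n/2}\sup_B|u|+\sum_{k<m}h^k\|\nabla^ku\|_{L^2(B)}\le Ch^m\|\nabla^mu\|_{L^2(B)}.\tag{10}$$

Indeed, since $m>n/2$, the Bramble–Hilbert lemma gives this bound for $u-Q$, for some polynomial $Q$ of degree less than $m$. By convexity, $B\cap\mathcal S$ contains a ball of radius $c\Lambda h$, all of whose points are within $h$ of $\mathcal X$. For large $\Lambda$, Markov's inequality for polynomials then bounds $\sup_B|Q|$ by $C\max_{\mathcal X\cap B}|Q|=C\max_{\mathcal X\cap B}|Q-u|$, and (10) follows.

Suppose that a spline $u$ interpolates values in $[-1,1]$ on $\mathcal X$. Let $v$ be a sum of disjoint smooth bumps of radius $h^b/3$ that takes the same values. By (9), $\langle u,u\rangle=\langle u,v\rangle$, so $\langle u,u\rangle\le\langle v,v\rangle$. Testing (9) on a single bump, and applying (10) to $u-v$, we obtain

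$$\langle u,u\rangle+\sum_j|\alpha_j|+\sup_{\mathcal S}|u|\le h^{-O(1)}.\tag{11}$$

The bound on $\langle u,u\rangle$ also holds for interpolants on subsets of $\mathcal X$.

### 5.1 THE INFLUENCE OF DISTANT PATTERNS

The following lemma uses the energy argument of Matveev (1992) and Hangelbroek, Narcowich and Ward (2010).

**Lemma 2** *Let $\rho:\mathbf R^n\to\mathbf R$ be 1-Lipschitz, and let $t\ge\Lambda h$. Suppose that $\{0\le\rho\le t\}\subset\mathcal S$ and that one of the sets $\{\rho\le t\}$, $\{\rho\ge0\}$ is bounded. If a spline $u$ with centers in $\mathcal X$ vanishes on $\mathcal X\cap\{\rho\le t\}$, then*

$$|u|\le Ce^{-ct/h}\langle u,u\rangle^{1/2}\quad\text{on }\mathcal S\cap\{\rho\le0\}.$$

*Proof.* Let $I(s)=\int_{\rho<s}|\nabla^mu|^2$ and $H=(\Lambda+2)h$. For $0\le s\le t-H$, choose a smooth $\chi$ with values in $[0,1]$, equal to 1 on $\{\rho\le s\}$ and to 0 on $\{\rho\ge s+h\}$, with $|\nabla^k\chi|\le Ch^{-k}$.

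One of $\chi u$ and $u-\chi u$ has compact support, so (9) gives $\langle u,\chi u\rangle=\sum_j\alpha_j\chi(x_j)u(x_j)=0$. By Leibniz's rule,

$$I(s)\le C\sum_{k<m}h^{k-m}\int_{s\le\rho\le s+h}|\nabla^mu|\,|\nabla^ku|.$$

Cover this shell, with bounded overlap, by balls of radius $\Lambda h$ centered in it, and apply (10) to each. This gives $I(s)\le C\,[I(s+H)-I(s-H)]$, and hence

$$I(s-H)\le\frac C{C+1}\,I(s+H).$$

Iteration yields $I(H)\le Ce^{-ct/h}\langle u,u\rangle$. One more application of (10) gives the pointwise bound. ∎

### 5.2 THE RARITY OF NEAR TIES

Let $d_0=\operatorname{dist}(\mathcal K,\partial\mathcal S)$, $\mathcal S'=\{x:\operatorname{dist}(x,\mathcal K)\le d_0/2\}$, and $\lambda=\log(1/h)$.

**Lemma 3** *For every $j$ there is a $C$ such that, on $\mathcal S'$ outside a set of volume at most $h^j$, the largest of the outputs $f_i(x)$ exceeds all the others by at least $\exp(-\lambda^C)$.*

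*Proof.* Fix a large constant $J$ and two labels $i\ne l$ that occur in $\mathcal X$. Write $u=f_i-f_l$ in the form (3). Its values on $\mathcal X$ lie in $\{-1,0,1\}$. Let

$$\mathcal E=\{x\in\mathcal S':\ f_i(x)\ge1/|\mathcal X|,\ \ |u(x)|\le\tfrac12,\ \ \operatorname{dist}(x,\mathcal X)\ge h^J\}.$$

Fix $x\in\mathcal E$ and put $\ell=h\lambda^2$.

*Step 1: some center $x_*\in B(x,\ell)$ has $|\alpha_*|\ge h^{n+2}$.*

Suppose not, and let $w$ be obtained from $u$ by deleting the terms with centers in $B(x,\ell)$. Then $|w-u|\le Ch\le0.01$ on $\mathcal S$, and $\Delta^mw=0$ in the interior of $B(x,\ell)$.

Let $\Omega(s)=\sup_{B(x,s)}|w|$. By the interior gradient estimate for polyharmonic functions, there is a constant $C_1$ such that

$$h|\nabla w|\le0.01\,\Omega(s+C_1h)\quad\text{on }B(x,s+h),\qquad\text{whenever }s+C_1h<\ell.$$

Every point of $B(x,s)$ is within $h$ of a sample point, at which $|w|\le2$. Hence $\Omega(s)\le2+0.01\,\Omega(s+C_1h)$. Iterating this $c\lambda^2$ times and using (11) gives $\Omega(\ell/2)\le3$. Therefore $h|\nabla w|\le0.03$ on $B(x,\ell/3)$.

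It follows that $u$ is within $0.05$ of $\{-1,0,1\}$ throughout $B(x,\ell/4)$. By continuity it stays near just one of these numbers, and that number is 0 because $|u(x)|\le1/2$. So no point of $\mathcal X\cap B(x,\ell/4)$ has label $i$. Lemma 2, with $\rho=|\cdot-x|$, now gives

$$|f_i(x)|\le h^{-O(1)}e^{-c\lambda^2}<1/|\mathcal X|,$$

a contradiction.

*Step 2: there is an integer $D\le\lambda^{O(1)}$, independent of $x$, such that some Taylor coefficient of $u$ at $x$, of order at most $D$, has modulus at least $e^{-D}$.*

We differentiate in a complex null direction. This turns the derivatives into power sums, which can be bounded below in the manner of Turán (1984).

Call a center other than $x_*$ *near* if it lies in $B(x,4\ell)$, and *far* otherwise. By regularity, the number $N$ of near centers is at most $\lambda^{O(1)}$. Put $y_j=(x-x_j)/|x-x_j|^2$. Then $|y_j|\le h^{-J}$ for all centers, $|y_*|\ge1/\ell$, and $|y_j|\le1/(4\ell)$ for far centers. For near centers,

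$$|y_*-y_j|=\frac{|x_*-x_j|}{|x-x_*|\,|x-x_j|}\ge h^b.$$

Choose a unit vector $e$ with $|e\cdot y_*|\ge|y_*|/2$ and with $|e\cdot(y_*-y_j)|\ge h^{b+1}$ for all near centers. Such a vector exists: a random one meets the first requirement with probability at least $c$, and violates each of the others with probability at most $Ch$.

Take a unit vector $e'\perp e$, and set $\zeta=e+\sqrt{-1}\,e'$ and $z_j=\zeta\cdot y_j$. Then $\zeta\cdot\zeta=0$, $|z_j|\le|y_j|$, and

$$|z_*|\ge\frac1{2\ell}\ge1,\qquad|z_j|\le\tfrac12|z_*|\ \ \text{(far)},\qquad|z_*-z_j|\ge h^{b+1}\ \ \text{(near)}.$$

Write $\phi(y)=F(y\cdot y)$. Since $(y+t\zeta)\cdot(y+t\zeta)=|y|^2+2t\,\zeta\cdot y$, we have $\partial_\zeta^k\phi(y)=F^{(k)}(|y|^2)(2\zeta\cdot y)^k$. For $k\ge m$, in either parity of $n$, $2^kF^{(k)}(s)=\kappa_ks^{\gamma-k}$ with $|\kappa_k|\ge c$. These derivatives annihilate $P$, so

$$\partial_\zeta^ku(x)=\kappa_ks_k,\qquad s_k=\sum_j\alpha_j|x-x_j|^{2\gamma}z_j^k.\tag{12}$$

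Now take $k=\lceil(N+1)\lambda^2\rceil$ and

$$Q(z)=\Bigl(\frac z{z_*}\Bigr)^k\prod_{j\text{ near}}\frac{z-z_j}{z_*-z_j}.$$

Consider the sum $\sum_j\alpha_j|x-x_j|^{2\gamma}Q(z_j)$. By Step 1, the term of $x_*$ has modulus at least $h^{n+2+2\gamma J}$. The near terms vanish. By (11), the far terms total at most $2^{-k}h^{-O(N+1)}$, which is negligible in comparison.

This sum is also a linear combination of $s_k,\dots,s_{k+N}$, with coefficients of total modulus at most $h^{-O(N+1)}$. Hence $|s_{k'}|\ge h^{O(N+1)}$ for some $k'\in[k,k+N]$. By (12), some Taylor coefficient of order $k'$ has modulus at least $h^{O(N+1)}/(n^{k'}k'!)$. Both $N$ and $k'$ are at most $\lambda^{O(1)}$, so Step 2 follows.

*Step 3: $u$ is rarely small near $x$.*

Let $T$ be the Taylor polynomial of $u$ at $x$ of degree $D$. Let $\mathcal C$ be the cube with center $x$ and half-side $\sigma=e^{-D\lambda^2}$. The coefficients of a polynomial of degree at most $D$ are bounded by $C^D$ times its supremum on $[-1,1]^n$. Step 2 therefore gives $\sup_{\mathcal C}|T|\ge(c\sigma)^D$.

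The Remez inequality of Brudnyi and Ganzburg (1973) states that, for a polynomial $T$ of degree at most $D$ and a subset $\mathcal A$ of positive volume of a convex body $\mathcal C$,

$$\sup_{\mathcal C}|T|\le\Bigl(\frac{4n\operatorname{vol}\mathcal C}{\operatorname{vol}\mathcal A}\Bigr)^D\sup_{\mathcal A}|T|.$$

Thus, after reducing $c$, we have $|T|\ge\tau:=(c\sigma h^J)^D$ on all but a fraction $h^J$ of $\mathcal C$.

By (11), the coefficients of $P$ are at most $h^{-O(1)}$. So $u$ extends holomorphically to the complex ball of radius $h^J/4$ about $x$, and is bounded there by $h^{-O(1)}$. Cauchy's estimate gives

$$|u-T|\le\sigma^{D+1}h^{-O(D)}\le\tau/2\quad\text{on }\mathcal C.$$

Hence $|u|\ge\tau/2$ on all but a fraction $h^J$ of $\mathcal C$.

The numbers $\sigma$ and $\tau$ do not depend on $x$, and $\tau/2\ge\exp(-\lambda^{O(1)})$. Cover $\mathcal E$ with bounded overlap by such cubes centered in $\mathcal E$. This gives $\operatorname{vol}\{x\in\mathcal E:|u(x)|<\tau/2\}\le Ch^J$.

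Finally, the outputs sum to one, so the largest is always at least $1/|\mathcal X|$. Sum over the pairs of labels and add the points within $h^J$ of $\mathcal X$. The exceptional set has volume at most $C|\mathcal X|^2h^J$, which is below $h^j$ for large $J$. ∎

*Proof of Theorem 3.* We may suppose that the common label outside $\mathcal K$ is 1.

For $x\in\mathcal S\setminus\mathcal S'$, the truncated sample is nonempty and contains only label 1. Apply Lemma 2 with $\rho=d_0/2-\operatorname{dist}(\cdot,\mathcal K)$ and $t=d_0/4$ to $f_1-1$ and to each $f_i$, $i\ne1$. All of them have modulus at most $h^{-O(1)}e^{-c/h}$ at $x$. The full network therefore also chooses class 1.

For $x\in\mathcal S'$, let $\tilde f_i$ be the outputs of the network trained on $\mathcal X\cap B(x,r)$, with $\tilde f_i=0$ for absent labels. This sample is not degenerate, by (10). Each $f_i-\tilde f_i$ is a spline that vanishes on $\mathcal X\cap B(x,r)$. Lemma 2, with $\rho=|\cdot-x|$ and $t=r$, gives

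$$|f_i(x)-\tilde f_i(x)|\le h^{-O(1)}\exp(-ch^{-\theta}).$$

For small $h$ this is less than half the margin in Lemma 3. The two decisions therefore agree outside a set of volume at most $h^j$, which is (2). ∎

## 6 THE SLOWING DOWN CANNOT BE REMOVED

*Proof of Theorem 4.* Let $\mathcal S$ have unit volume and let $p=1$. Start from an admissible problem whose posterior equals a constant vector $\bar\eta$ on an open ball $\mathcal B$ with closure in the interior of $\mathcal S$. Put $v=(-1,1,0,\dots,0)$, and add $\psi(x)v$ to the posterior, where $\psi\in C_c^\infty(\mathcal B)$ and $0\le\psi\le s_0<\bar\eta_1$. On $\mathcal B$,

$$W=U(\psi)\Delta\psi+V(\psi)|\nabla\psi|^2,$$

where

$$U(s)=\sum_lv_lU^l(\bar\eta+sv),\qquad V(s)=\sum_{l,l'}v_lv_{l'}V^{ll'}(\bar\eta+sv).$$

At finite $R$, formula (4) shows that differentiating in $s$ inserts one more difference operator. The uniform convergence in Lemma 1 therefore makes $U$ and $V$ continuously differentiable. Integration by parts shows that the perturbation changes $a_i$ by $\int A_i(\psi)|\nabla\psi|^2\,dx$, where $A_i$ is continuous and

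$$A_i(0)=v_iU_i(0)+\bar\eta_i\,\bigl(U_i'(0)-V_i(0)\bigr).\tag{13}$$

For any $s_0>0$, an oscillating $\psi$ makes $\int|\nabla\psi|^2$ as large as we please. It thus suffices to evaluate (13).

*(a)* Take $\bar\eta=(1/L,\dots,1/L)$. The components of $G^R$ sum to one unless $B_R$ is empty. Hence the components of $U(s)$ sum to zero, as do those of $V(s)$. Summing (13) gives $\sum_iA_i(0)=v\cdot U(0)$. By Lemma 1 this is the limit, uniformly in $L$, of

$$\frac1{2n}\int_{B_R}|y|^2\,\mathbf E\Bigl[(G_2^R-G_1^R)(\Pi\cup\{(y,2)\})+(G_1^R-G_2^R)(\Pi\cup\{(y,1)\})\Bigr]dy.\tag{14}$$

Fix $R$ and let $L\to\infty$. With probability tending to one, the labels in $\Pi\cap B_R$ are distinct and differ from 1 and 2. When all labels are distinct, the classifier selects one sample point and copies its label. By symmetry, the selection probabilities depend only on the positions. The bracket in (14) is then twice the probability that $y$ is selected.

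By Mecke's formula, (14) tends to $1/n$ times the expected squared distance to the selected point of $\Pi\cap B_R$, counted as zero if the ball is empty. No point is closer than the nearest neighbor. Letting $R\to\infty$, we obtain

$$\liminf_{L\to\infty}\sum_iA_i(0)\ \ge\ c_n:=\frac1n\,\mathbf E\min_{y\in\Pi}|y|^2=\frac{\Gamma(1+\frac2n)\,\Gamma(1+\frac n2)^{2/n}}{n\pi}.$$

For the nearest-neighbor classifier with $p=1$, the expected decision is the expected posterior at the nearest neighbor, so $W=\frac12c_n\Delta\eta$. The perturbation therefore changes $a_{\rm NN}$ by exactly $c_n\int|\nabla\psi|^2$.

For large $L$, choose $s_0$ so that $\sum_iA_i\ge(1-\delta/2)c_n$ on $[0,s_0]$. Taking $\int|\nabla\psi|^2$ large then proves (a).

*(b)* Take $L=2$ and $\bar\eta=(1,0)$. All points of $\Pi$ now have label 1, and (13) becomes

$$A_2(0)=\lim_{R\to\infty}\frac1{2n}\int|y|^2\,\mathbf E\,G_2^R(\Pi\cup\{(y,2)\})\,dy.$$

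With positive probability, $\Pi$ has no point in $B_2$, and no nonzero polynomial of degree less than $m$ vanishes on $\Pi\cap B_3$. Fix such a configuration, and let $|y|\le1$ and $R\ge3$.

By (9), $\langle f_2,f_2\rangle$ is at most the energy of a fixed bump centered at $y$. Also $f_2$ vanishes on $\Pi\cap B_3$. By the Bramble–Hilbert lemma, the functions $f_2$ are bounded in $H^m(B_3)$ uniformly in $y$ and $R$, and so they are equicontinuous. Since $f_2(y)=1$, we have $f_2(0)>1/2>f_1(0)$ for all $y$ in a neighborhood of the origin that does not depend on $R$.

The integrand is nonnegative, so $A_2(0)>0$. Choosing $s_0$ small and $\int|\nabla\psi|^2$ large proves (b). ∎

## 7 DISCUSSION

The exponent $2/n$ was known to depend little on the distribution. Among local scale-free classifiers it does not depend on the algorithm either. Locality and scale invariance make the spacing $M^{-1/n}$ the only relevant length, and reflection symmetry removes its first power. The second power survives because a classifier that sees only distinct labels must copy one of them, and cannot cancel errors by negative weights. In that regime the nearest neighbor gives the smallest possible coefficient. Faster rates for all problems require leaving the family, for instance by averaging over a growing number of neighbors.

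The results have several limitations. The networks treated here have a fixed hidden layer, and nothing is claimed for networks that learn their features. In even dimensions the theorem covers spline networks with logarithmic kernels, but not threshold or rectified linear units. Their energy is then nonlocal, and the proof of Lemma 2 does not apply. The Laplace kernel and the full neural tangent kernel are not exactly scale-free and are also not covered. Overlap of the classes at the boundary is excluded. Finally, for a network on two classes we have proved the expansion of the total error, but have shown a nonzero coefficient only for the error on one class. Whether $a_1+a_2$ can vanish on every two-class problem remains open.

### References

Bach, F. (2023), "On the relationship between multivariate splines and infinitely-wide neural networks," arXiv:2302.03459.

Beaglehole, D., M. Belkin and P. Pandit (2023), "On the inconsistency of kernel ridgeless regression in fixed dimensions," *SIAM J. Math. Data Sci.*, 5.

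Brudnyi, Yu. A. and M. I. Ganzburg (1973), "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izvestija*, 7, pp. 345–356.

Duchon, J. (1977), "Splines minimizing rotation-invariant semi-norms in Sobolev spaces," *Lecture Notes in Math.*, 571, pp. 85–100.

Haas, M., D. Holzmüller, U. von Luxburg and I. Steinwart (2023), "Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension," arXiv:2305.14077.

Hangelbroek, T., F. J. Narcowich and J. D. Ward (2010), "Kernel approximation on manifolds I: Bounding the Lebesgue constant," *SIAM J. Math. Anal.*, 42, pp. 1732–1760.

Last, G. (2014), "Perturbation analysis of Poisson processes," *Bernoulli*, 20, pp. 486–513.

Last, G. and M. Penrose (2017), *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

Mallinar, N., J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran (2022), "Benign, tempered, or catastrophic: A taxonomy of overfitting," arXiv:2207.06569.

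Matveev, O. V. (1992), "Spline interpolation of functions of several variables and bases in Sobolev spaces," *Trudy Mat. Inst. Steklov.*, 198.

Molchanov, I. and S. Zuyev (2000), "Variational analysis of functionals of Poisson processes," *Math. Oper. Res.*, 25, pp. 485–508.

Penrose, M. D. and J. E. Yukich (2003), "Weak laws of large numbers in geometric probability," *Ann. Appl. Probab.*, 13, pp. 277–303.

Poggio, T. and F. Girosi (1990), "Networks for approximation and learning," *Proc. IEEE*, 78, pp. 1481–1497.

Psaltis, D., R. R. Snapp and S. S. Venkatesh (1994), "On the finite sample performance of the nearest neighbor classifier," *IEEE Trans. Info. Theory*, 40, pp. 820–837.

Rakhlin, A. and X. Zhai (2019), "Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon," *Proc. Conference on Learning Theory*; arXiv:1812.11167.

Samworth, R. J. (2012), "Optimal weighted nearest neighbour classifiers," *Ann. Statist.*, 40, pp. 2733–2763.

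Snapp, R. R., D. Psaltis and S. S. Venkatesh (1991), "Asymptotic slowing down of the nearest-neighbor classifier," *Advances in Neural Information Processing Systems*, 3.

Snapp, R. R. and S. S. Venkatesh (1998), "Asymptotic expansions of the $k$ nearest neighbor risk," *Ann. Statist.*, 26, pp. 850–878.

Turán, P. (1984), *On a New Method of Analysis and Its Applications*. New York: John Wiley & Sons.

Wendland, H. (2005), *Scattered Data Approximation*. Cambridge: Cambridge University Press.
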